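# Polyhedral Elimination of 3-Cycles in the Time-dependent Traveling Salesman Problem Is Universal

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Picard–Queyranne formulation, $O(n^3)$ cuts with coefficients $0,\pm1$ eliminate all 2-cycles. We show that for each fixed $s\ge3$, exact elimination of cycles of length at most $s$ in the same variables takes $n^{\Theta(n^2)}$ cuts, with integer coefficients as large as $2^{\Theta(n^2)}$. The lower bounds come from explicit new facets of the tour polytope. The construction also shows that every rational polytope is an affine section of the 3-cycle-free relaxation, and that linear feasibility reduces to testing membership in it. For $s\ge6$, universality survives projection onto the variables of the classical asymmetric TSP.

## The Time-dependent Traveling Salesman Problem (TDTSP)

A vehicle leaves depot $0$, serves each customer of $N=\{1,\dots,n\}$ once, and returns. The price of a leg depends on how many legs precede it.

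- The standard relaxation allows repeated visits and requires one visit per customer on average.
- It is strengthened by forbidding short cycles in the pricing problem, or by adding cuts.

## Motivation I

Can cuts do the work of cycle elimination? Abeledo, Fukasawa, Pessoa and Uchoa [AFPU] proved that they can for 2-cycles. They remarked that 3-cycles already seem far more difficult. We determine how difficult they are.

- A new class of facets encodes arbitrary sequences of additions (Theorem 1).
- For fixed $s\ge3$, we find the number and size of the necessary cuts, up to constants in the exponents (Theorem 2).
- Deciding whether a flow decomposes without 3-cycles is as hard as general linear feasibility (Theorem 3).

## Motivation II

[AFPU] also asked what time-dependent cuts can yield for the ordinary ATSP.

- For $s\ge6$, no family of integral ATSP inequalities with subexponential coefficients implies the projected relaxation (Theorem 4).

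## Motivation III

Current codes often use ng-paths, in which each customer remembers a few others.

- With one remembered customer, admissible flow constraints suffice. With two, suitably chosen, universality returns (Theorem 5).

## Picard & Queyranne formulation and cycle elimination

We use the modified formulation of [AFPU]. Node $(i,t)$ means customer $i$ in position $t$. For $i\ne j$ and $1\le t<n$, the variable $x^t_{ij}\ge0$ is the flow from $(i,t)$ to $(j,t+1)$. Writing $y^t_j$ for the flow through $(j,t)$, the equations are

$$\sum_{i,j}x^1_{ij}=1,\qquad \sum_i x^t_{ij}=\sum_k x^{t+1}_{jk},\qquad \sum_{t=1}^n y^t_j=1. \tag{1}$$

- $P_n$ is the convex hull of the tours.
- $Q^s_n$ is the convex hull of the *$s$-cycle-free* paths from position $1$ to position $n$. In such a path, any $s+1$ consecutive customers are distinct.
- A finite family of inequalities valid for $P_n$ *eliminates $s$-cycles* if every $x\ge0$ that satisfies it and (1) lies in $Q^s_n$.

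An eliminating family may cut off more than it has to. Our lower bounds allow for this.

## Addition cuts

**Schemes.** An *addition scheme* has disjoint finite sets $V_0,\dots,V_L$ of *slots*. We call $V_r$ register $r$. Each slot $\sigma$ has an unknown $\lambda_\sigma$. For $r=1,\dots,L$, there is a set of *links of stage $r$*. Each link is an equation

$$\lambda_\alpha+\lambda_\delta=\lambda_\beta\quad\text{(a sum)}\qquad\text{or}\qquad \lambda_\alpha=\lambda_\beta\quad\text{(a copy)},$$

with $\alpha\in V_{r-1}$ and $\delta,\beta\in V_r$. The scheme has *width* $m$ if each register has at most $m$ slots and each stage has at most $m$ links. It is *rigid* if its real solutions are the multiples of one positive vector.

**Customers.** Let $n\ge30m+4L+40$. Choose *hubs* $h_0,\dots,h_L$ and three disjoint pools of $5m$ other customers. From pool $r\bmod3$, assign distinct customers as follows:

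- $f_\sigma,b_\sigma$ to each slot $\sigma\in V_r$;
- $p_e,u_e,k_e$ to each link $e$ of stage $r$.

Hubs and assigned customers are *special*. The others are *idle*. Positions up to $t_0=2L+4$ are *active*. Fix distinct idle customers $z_1,\dots,z_{t_0}$.

**Marked nodes.** For $\sigma\in V_r$, mark

$$F_\sigma=(f_\sigma,2r+2),\qquad B_\sigma=(b_\sigma,2r+3).$$

Both nodes *carry* slot $\sigma$. For a link $e$ of stage $r$, mark

$$F_e=(p_e,2r),\quad U_e=(u_e,2r+1),\quad K_e=(k_e,2r+2),\quad B_e=(p_e,2r+3).$$

Here $F_e,U_e$ carry $\alpha$, and $K_e,B_e$ carry $\beta$.

Nodes named $F$ are *front* nodes and nodes named $B$ are *back* nodes. Each belongs to the register of the slot it carries. Thus the front nodes of register $r$ are in position $2r+2$, and its back nodes are in position $2r+3$.

**Notation.** Next to a front or back node, $h$ is the hub of its register. When discussing a link $e$ of stage $r$, we write

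$$h=h_r,\quad h'=h_{r-1},\quad p=p_e,\quad U=U_e,\quad K=K_e.$$

Within a path, a customer's name denotes its node in the position dictated by its neighbors. The letter $z$ denotes the node $(z_t,t)$.

**The cut.** Let $\lambda\ge0$ solve the scheme. Put $\lambda(\nu)=\lambda_\sigma$ if node $\nu$ carries $\sigma$, and $\lambda(\nu)=0$ if $\nu$ is unmarked. An arc $(\mu,\nu)$ has the default coefficient $\lambda(\mu)$, with the following exceptions.

| Arc | Coefficient |
|---|---|
| $(h,\nu)$, with $\nu$ front or back | $-\lambda(\nu)$ |
| $(\nu,h)$, with $\nu$ front or back | $0$ |
| $(F,B)$, in the same register | $\max\{\lambda(F)-\lambda(B),0\}$ |
| $(h,K)$ | $-\lambda_\beta$ |
| $(p,K)$ | $-\lambda_\alpha$ |
| $(K,h)$ | $\lambda_\alpha$ |
| $(K,B)$, with $B\ne B_e$ | $\max\{\lambda_\beta-\lambda(B),\lambda_\alpha\}$ |
| $(F_e,U)$, $(U,K)$, $(K,B_e)$, $(U,p)$, $(U,h')$ | $0$ |

Call this vector $c_\lambda$. The *addition cut* is $c_\lambda x\ge0$.

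## Validity of addition cuts

Each of the following nine patterns is a 2-cycle or a 3-cycle of customers:

$$\begin{gathered}(h,F,h),\quad(h,B,h),\quad(h,K,h),\quad(h,F,B,h),\quad(h,K,B,h),\\ (h',F_e,U,h'),\quad(F_e,U,p),\quad(p,K,B_e),\quad(F_e,U,K,B_e).\end{gathered}\tag{2}$$

**Lemma 1.** A path with unmarked ends that avoids (2) has nonnegative $c_\lambda$-weight. In particular, addition cuts are valid for $Q^3_n$.

*Proof.* Give each node of the path a credit $g$:

- A front node gets $\lambda(F)$ if it is immediately preceded by $h$.
- A back node gets $\lambda(B)$ if it is immediately preceded by $h$, $(h,F)$ or $(h,K)$.
- $U$ gets $\lambda_\alpha$ if it is immediately preceded by $(h',F_e)$.
- $K$ gets $\lambda_\beta$ after $h$, and $\lambda_\alpha$ after $p$ or $(F_e,U)$.

All other credits are zero. Since $\lambda_\alpha\le\lambda_\beta$, we have $0\le g(\nu)\le\lambda(\nu)$. It suffices to check $c_\lambda(\mu,\nu)\ge g(\mu)-g(\nu)$ on each arc, because the right sides sum to zero.

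This is clear for default arcs. Equality holds on the exceptional arcs leaving $h$ or $p$. The remaining cases are these.

- On $(F,h)$, $(B,h)$, $(U,p)$ and $(U,h')$, positive credit at the tail would give a pattern in (2).
- On $(K,h)$, the predecessor of $K$ is not $h$, so $g(K)\le\lambda_\alpha$.
- On $(F,B)$, positive credit at $F$ gives $g(B)=\lambda(B)$.
- On $(F_e,U)$ and $(U,K)$, positive credit at the tail gives the same credit at the head.
- On $(K,B)$, if $h$ precedes $K$, the drop is $\lambda_\beta-\lambda(B)$, which is zero for $B=B_e$. Otherwise $g(K)\le\lambda_\alpha$, and for $B=B_e$ the last two patterns in (2) force $g(K)=0$. ∎

## Addition cuts define facets

A *segment* is a path with distinct customers, unmarked ends, and a nonempty interior of marked nodes. Let $\Sigma$ consist of the following segments.

1. $(z,\nu,h)$ and $(h,\nu,z)$, for each front or back node $\nu$.
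2. $(z,F,B,h)$ and $(h,F,B,z)$, whenever $F$ and $B$ carry the same slot.
3. $(z,U,h')$, $(z,F_e,U,h')$ and $(h',F_e,U,z)$, for each link.
4. $(z,K,B_e,h)$, $(h,K,z)$, $(h,K,B_e,z)$ and $(z,U,K,B_e,h)$, for each link.
5. $(h,K,B_\delta,z)$ and $(h',F_e,U,K,B_\delta,h)$ for each sum, and $(h',F_e,U,K,z)$ for each copy.

The list does not depend on $\lambda$. By the table, each member has $c_\lambda$-weight zero for every nonnegative solution $\lambda$.

**Lemma 2.** Suppose arc weights $\gamma$ give weight zero to every member of $\Sigma$. For a marked node $\nu$, let $\omega(\nu)$ be the weight of $(z,\nu,z)$. Then $\omega(\nu)$ depends only on the slot carried by $\nu$, and these values solve the scheme.

*Proof.* Adding a constant to the arcs entering a marked node and subtracting it from the arcs leaving that node changes no segment weight. So assume $\gamma(z,\nu)=0$ and $\gamma(\nu,z)=\omega(\nu)$. The five groups give, in order:

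1. $\gamma(\nu,h)=0$ and $\gamma(h,\nu)=-\omega(\nu)$.
2. $\gamma(F,B)=0$ and $\omega(F)=\omega(B)$. This defines $\omega_\sigma$ for every slot.
3. $\gamma(U,h')=\gamma(F_e,U)=0$ and $\omega(U)=\omega_\alpha$.
4. $\gamma(K,B_e)=\gamma(U,K)=0$ and $-\gamma(h,K)=\omega(K)=\omega_\beta$.
5. For a sum, $\omega_\beta-\omega_\delta=\gamma(K,B_\delta)=\omega_\alpha$. For a copy, $\omega_\beta=\omega_\alpha$. ∎

**Theorem 1.** Let $\lambda>0$ solve a rigid scheme of width $m$, and let $n\ge30m+4L+40$. Then $c_\lambda x\ge0$ defines a facet of $P_n$. Every arc lies on a tour of this facet.

*Proof.* Suppose $\gamma x=\gamma_0$ holds for all tight tours. We show that it is a linear combination of (1) and $c_\lambda x=0$.

*Step 1: unmarked nodes.* Call a tour *plain* if it has no marked node. Plain tours are tight. Any four unmarked nodes with distinct customers and positions extend to a plain tour: fill the other active positions with idle customers, then complete arbitrarily.

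Take unmarked nodes $(i,t),(i',t),(j,t+1),(j',t+1)$ with four distinct customers. Choose inactive positions $a,b$ at distance at least two from each other and from $t,t+1$. Start with a plain tour that has $i,j,i',j'$ in positions $t,t+1,a,b$. Exchanging $i$ with $i'$, $j$ with $j'$, or both, gives three more plain tours. The alternating sum of their equations is

$$\gamma^t_{ij}-\gamma^t_{i'j}=\gamma^t_{ij'}-\gamma^t_{i'j'}.$$

Thus this difference depends only on $i,i'$. It is additive over triples $i,i',i''$, as we see by choosing an idle $j$ outside the triple. Hence $\gamma^t_{ij}=a^t_i+b^t_j$ on all arcs with unmarked ends.

On plain tours $(v_1,\dots,v_n)$, we therefore have $\gamma x=\sum_t\phi(v_t,t)$, where $\phi(i,t)=a^t_i+b^{t-1}_i$ and missing terms are zero. Exchanging the customers in positions $t$ and $n$ shows that $\phi(i,t)-\phi(i,n)$ is the same for all unmarked $(i,t)$. Extend $a,b$ to marked nodes so that this holds for every $i$.

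The form $\sum(a^t_i+b^t_j)x^t_{ij}$ is then constant on the solutions of (1). After subtracting it, $\gamma$ vanishes on arcs with unmarked ends, and $\gamma_0=0$.

*Step 2: using rigidity.* Every segment extends to a tour with no other marked node. So each *zero segment*, meaning one of $c_\lambda$-weight zero, has $\gamma$-weight zero.

By Lemma 2 and rigidity, $\omega=\kappa\lambda$ for some $\kappa$. Subtract $\kappa c_\lambda$ from $\gamma$, and use flow conservation to normalize as in Lemma 2. Now $\omega=0$, so $\gamma$ vanishes on all arcs evaluated in that proof.

*Step 3: the other exceptional arcs.* The zero segments

$$(z,U,p),\qquad(h',F_e,U,K,h),\qquad(p,K,h)$$

give $\gamma(U,p)=\gamma(K,h)=\gamma(p,K)=0$.

For an arc $(F,B)$, one of $(h,F,B,z)$ and $(z,F,B,h)$ is a zero segment, according to which term attains the maximum in the table. For $(K,B)$ with $B\neq B_e$, the same holds for $(h,K,B,z)$ and $(p,K,B,h)$. Hence $\gamma$ vanishes on every exceptional arc.

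*Step 4: default arcs.* Give each node an incoming and an outgoing path:

| Node | In | Out |
|---|---|---|
| unmarked $\nu$ | $(\nu)$ | $(\nu)$ |
| front or back $\nu$ | $(h,\nu)$ | $(\nu,h)$ |
| $U$ | $(h',F_e,U)$ | $(U,p)$ |
| $K$ | $(h,K)$ | $(K,B_e,h)$ |

These paths use only exceptional arcs. The $c_\lambda$-weight of $\mathrm{In}(\nu)$ is $-\lambda(\nu)$, and that of $\mathrm{Out}(\nu)$ is zero.

We claim that $\mathrm{In}(\mu)$ and $\mathrm{Out}(\nu)$ share no customer when $(\mu,\nu)$ is a default arc. If one end is unmarked, this is read off the two tables. If both are marked, recall that three consecutive stages use disjoint pools. There are two cases.

- *From position $2r+2$ to $2r+3$.* The tail is a front node or a $K$ node, and its incoming path contains only itself and $h_r$. If the head is a back node, the arc is exceptional. Otherwise the head is some $U_e$, and a customer is shared only for the exceptional arc $(F_e,U_e)$.
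- *From position $2r+1$ to $2r+2$.* The tail is a back node of register $r-1$ or a $U$ node of stage $r$. The head is a front node of register $r$ or a $K$ node of stage $r$. The two hubs differ, and a customer is shared only for the exceptional arcs $(U_e,K_e)$.

So, for a default arc with a marked end, $\mathrm{In}(\mu)$ followed by $\mathrm{Out}(\nu)$ is a zero segment. This gives $\gamma(\mu,\nu)=0$, and therefore $\gamma=0$.

Along the way, every arc has been placed on a tight tour. Finally, a tour whose only segment is $(z,F_\sigma,z)$ has positive slack, so the face is proper. ∎

Inequalities defining the same facet can look different, so we need an invariant. For $\sigma\in V_r$, let $z=(z_{2r+1},2r+1)$ and $z'=(z_{2r+2},2r+2)$, and put

$$D_\sigma(\gamma)=\gamma(z,F_\sigma)-\gamma(h,F_\sigma)+\gamma(h,z')-\gamma(z,z').$$

This vanishes on each equation in (1), while $D_\sigma(c_\lambda)=\lambda_\sigma$. By the proof above, **every** inequality $\gamma x\ge\gamma_0$ defining the facet satisfies

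$$D_\sigma(\gamma)=\kappa\lambda_\sigma\quad\text{for all }\sigma,\text{ with one }\kappa>0. \tag{3}$$

**Corollary 1.** Let $a_1,\dots,a_k$ be positive integers. For some $n=O(\sum_i(1+\log a_i))$, a facet of $P_n$ is valid for $Q^3_n$ and has invariants proportional to $1,a_1,\dots,a_k$.

*Proof.* Use binary expansions to build the $a_i$ from $1$ by additions. Take $L=1$, and give each number that occurs a slot in both registers, joined by a copy. Express each addition as a sum link. This scheme is rigid. ∎

## Number and size of cycle elimination cuts

**Theorem 2.** Fix $s\ge3$ and let $n$ be large.

(a) Every family that eliminates $s$-cycles has $n^{\Omega(n^2)}$ members. One member involves $\Omega(n)$ positions and, if its coefficients are integers, has a coefficient of absolute value $2^{\Omega(n^2)}$.

(b) Some family of $n^{O(n^2)}$ inequalities, with integer coefficients bounded by $2^{O(n^2)}$, eliminates $s$-cycles. The constants here depend on $s$.

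In particular, the admissible flow, lifted subtour and clique cuts together do not eliminate 3-cycles for large $n$, since their coefficients are bounded.

*Proof of (a).* We first show that an eliminating family contains an inequality for each facet of Theorem 1. Take $x^0$ in the relative interior of that facet, and a tour $x^1$ outside the facet. Every coordinate of $x^0$ is positive.

For small $\varepsilon>0$, the point $x^0+\varepsilon(x^0-x^1)$ is therefore nonnegative. It satisfies (1) and violates the addition cut, so it is outside $Q^s_n$. Some member of the finite family cuts off these points for arbitrarily small $\varepsilon$. That member is tight at $x^0$ but not at $x^1$, so it defines the facet.

Now put $L=q=\lfloor(n-70)/64\rfloor$. Give register $r$ the slots $(r,j)$ with

$$(r-1)q\le j\le(r+1)q,\qquad 0\le j\le q^2.$$

The links of stage $r$ are

$$\begin{aligned}\lambda_{r-1,j}&=\lambda_{r,j}&&\text{for }(r-1)q\le j\le rq,\\ \lambda_{r-1,j}+\lambda_{r,j}&=\lambda_{r,j+1}&&\text{for }(r-1)q\le j<rq.\end{aligned}$$

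The scheme has width $2q+1$ and is rigid, with solution $\lambda_{r,j}=2^j$.

By (3), every inequality for this facet has a nonzero coefficient in each of $q+1$ positions. If it is integral, the slot of value $1$ gives $\kappa\ge1$. Some coefficient then has absolute value at least $2^{q^2}/4$.

Each register has at least $q+1$ slots, all of distinct values. Permute the customers $f_\sigma$ independently within each register. By (3), this gives at least $((q+1)!)^{q+1}=n^{\Omega(n^2)}$ different facets.

*Proof of (b).* A *future* of node $\nu=(k,t)$ is a sequence $w$ of $\min\{s,n-t\}$ distinct customers other than $k$. Let $\Phi(\nu,w)$ be any function that vanishes in positions $1$ and $n$. Define

$$c^\Phi(\mu,\nu)=\max_w\,[\Phi(\nu,w)-\Phi(\mu,\nu w)].$$

Here $\nu w$ is truncated to $s$ entries, and $w$ ranges over the futures of $\nu$ for which $\nu w$ is a future of $\mu$. By telescoping, $c^\Phi x\ge0$ is valid for $Q^s_n$.

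Conversely, take any inequality valid for $Q^s_n$. Using the first equation in (1), write it as $cx\ge0$. In positions below $n$, let $\Phi(\nu,w)$ be the least $c$-weight of a prefix that ends at $\nu$ and remains $s$-cycle-free when followed by $w$. Such prefixes exist for $n\ge2s+2$. Extending an optimal prefix by one arc gives $c\ge c^\Phi$. In the last layer, this uses the validity of $cx\ge0$.

At each node, $\Phi$ is determined by at most $R=(s^2+1)^s$ prefixes. To find them, begin with all entries of the future unspecified, and list a cheapest compatible prefix. An incompatible future must match one of that prefix's last $s-1$ predecessors of $\nu$ in a still unspecified entry. Branch on these at most $s^2$ possibilities and repeat. The depth is at most $s$.

For each listed prefix, retain only those predecessors and its weight. Then $\Phi(\nu,w)$ is the least weight of a compatible list entry. There are $n^{O(n^2)}$ possible systems of lists, and the weights form a vector $\xi\in\mathbb R^d$ with $d\le Rn^2$.

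Fix the lists, let $\xi$ vary freely, and set $\xi_0=0$. The hyperplanes $\xi_i-\xi_j=\xi_k-\xi_l$, with indices in $\{0,\dots,d\}$, divide $\mathbb R^d$ into pointed cones. On each cone, $c^\Phi$ is linear in $\xi$. Hence $c^\Phi$ is a nonnegative combination of the vectors obtained from extreme rays.

There are at most $2(d+1)^{4d}$ rays. By Cramer's rule and Hadamard's inequality, each has an integer generator with entries bounded by $4^d$. Their inequalities, over all systems of lists, form the required family. ∎

## Flow decomposition without 3-cycles is universal

The *size* of an integer system is its number of rows and columns plus the total bit length of its nonzero entries.

**Theorem 3.** Let

$$Y=\{w\in\mathbb R^d:\ Aw+Cu\le b\text{ for some }u\}$$

be bounded and given by an integer system of size $k$. For every $n$ above a fixed multiple of $k$, there is an affine map $\varphi$ from $\mathbb R^d$ to the solutions of (1) such that

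$$w\in Y\ \Rightarrow\ \varphi(w)\in P_n,\qquad w\notin Y\ \Rightarrow\ \varphi(w)\notin Q^3_n.$$

Moreover, for any sets $R_n$ with $P_n\subseteq R_n\subseteq Q^3_n$, feasibility of a linear system of size $k$ reduces in logarithmic space to membership in $R_n$. The point tested has a sparse encoding of $O(k\log k)$ bits.

If $Y$ is nonempty, boundedness forces $\varphi$ to be injective. So $Y$ is an affine section of every such $R_n$.

*Proof. The scheme.* By Farkas' lemma, $w\in Y$ exactly when $\eta(b-Aw)\ge0$ for all row vectors $\eta\ge0$ with $\eta C=0$.

Write each column of $[A\ C\ b]$ as $a=a^+-a^-$, using positive and negative parts. Introduce one more variable $\eta_0\ge0$. All the quantities $\eta_0+\eta a^\pm$ can be computed with $O(k)$ additions, including doublings.

Encode this computation in two registers, as in Corollary 1. For each column of $C$, add a copy equating its two quantities. The scheme has width $O(k)$. Its nonnegative solutions correspond to the pairs $(\eta_0,\eta)\ge0$ with $\eta C=0$.

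Let $[S]$ be the arc incidence vector of a path $S$, and put $S_\sigma=(z,F_\sigma,z)$. For a column $a$, let $v_a=[S_{\sigma^+}]-[S_{\sigma^-}]$, where slot $\sigma^\pm$ holds $\eta_0+\eta a^\pm$. Define

$$v(w)=v_b-\sum_jw_jv_{A_j}.$$

For corresponding $\lambda$ and $\eta$,

$$c_\lambda v(w)=\eta(b-Aw). \tag{4}$$

If $w\in Y$, we claim that

$$v(w)=\sum_{S\in\Sigma}\theta_S[S]+\sum_\sigma\theta_\sigma[S_\sigma],\qquad\theta_S\in\mathbb R,\quad\theta_\sigma\ge0. \tag{5}$$

Otherwise, Farkas' lemma gives weights $\gamma$ that vanish on $\Sigma$, are nonnegative on each $S_\sigma$, and have $\gamma v(w)<0$. By Lemma 2, the numbers $\gamma[S_\sigma]$ form a nonnegative solution of the scheme. For its multiplier $\eta$, we get $\gamma v(w)=\eta(b-Aw)\ge0$, a contradiction.

There are $O(k)$ segments in (5), each with at most five arcs. A basic solution therefore has $\|\theta\|_1\le2^{O(k)}(1+\|w\|_1)$. Choose $\varepsilon>0$ so that $\varepsilon\|\theta\|_1\le1$ throughout $Y$.

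*From segments to tours.* Fix a tour $\pi_0$ that has $z_t$ in each active position $t$. Put its special customers in positions $t_0+2,t_0+4,\dots$, and idle customers elsewhere.

For a segment $S$ in (5), form $\pi_S$ by exchanging each special customer of $S$ with the idle customer in the position where $S$ visits it. Put $\Delta[S]=[\pi_S]-[\pi_0]$.

This extends to a linear map $\Delta$ on arc vectors, because every change can be charged to one arc of $S$ and depends only on that arc:

- Each arc of $S$ replaces the arc of $\pi_0$ in its layer.
- A hub at either end of $S$ changes one more adjacent arc, if there is one.
- Each moved special customer changes the two arcs at its old position, whose neighbors stay fixed. Charge this to the arc of $S$ entering that customer, or to the first arc for an initial hub.

Now define

$$\varphi(w)=[\pi_0]+\frac1{|\Sigma|+1}\Big(\sum_{S\in\Sigma}\Delta[S]+\varepsilon\,\Delta v(w)\Big). \tag{6}$$

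This is an affine combination of tours, so it satisfies (1).

If $w\in Y$, substituting (5) makes it a convex combination. If $w\notin Y$, choose $\eta\ge0$ with $\eta C=0$ and $\eta(b-Aw)<0$. Since $c_\lambda[\pi_0]=0$ and $c_\lambda\Delta[S]=c_\lambda[S]$, equation (4) gives $c_\lambda\varphi(w)<0$. Lemma 1 then excludes $\varphi(w)$ from $Q^3_n$.

*The reduction.* Linear feasibility is the case $d=0$, where we may take $\varepsilon=2^{-O(k)}$. With $n=O(k)$, the point (6) has $O(k)$ nonzero coordinates. Only $O(1)$ of them involve $\varepsilon$, and the others take $O(\log k)$ bits each. The additions are listed by scanning the input bits and need not be carried out, so logarithmic space suffices. ∎

Linear feasibility is P-complete [DLR]. Also, $Q^3_n$ has a polynomial extended formulation, obtained by storing the last three customers in each node. Membership in $Q^3_n$ is therefore P-complete. In contrast, a flow lies in $Q^2_n$ as soon as it passes the explicit local tests of [AFPU].

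## Projection onto the ATSP

Map $x$ to the ordinary arc variables by

$$\bar x_{ij}=\sum_tx^t_{ij},\qquad\bar x_{0j}=y^1_j,\qquad\bar x_{j0}=y^n_j.$$

The image $\bar P_n$ of $P_n$ is the ATSP polytope. Write $\bar Q^s_n$ for the image of $Q^s_n$.

**Theorem 4.** For $Y$ as in Theorem 3 and every $n$ above a fixed multiple of $k$, there is an affine map $\psi$ into the affine hull of $\bar P_n$ such that

$$w\in Y\ \Rightarrow\ \psi(w)\in\bar P_n,\qquad w\notin Y\ \Rightarrow\ \psi(w)\notin\bar Q^6_n.$$

Consequently, let $s\ge6$. If a finite family of integral valid ATSP inequalities, together with nonnegativity and the degree equations, implies membership in $\bar Q^s_n$, then it has a coefficient of absolute value $2^{\Omega(n)}$.

*Proof.* Start from the two-register scheme of Theorem 3. We build a digraph $G$ in which entry points take over the role of positions.

Keep the depot and the two hubs. Replace each other special customer by a directed cycle, called its *ring*. The ring has one vertex for each marked node of that customer, and one for a *resting* role. Thus the rings of the $p_e$ have three vertices, and the others have two.

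A role is played by entering at its vertex and visiting the whole ring once. Order the ring of $p_e$ so that the exit of role $F_e$ is the entry of role $B_e$.

Add a chain $o_0,o_1,\dots$ ending at the depot, long enough to make $n$ customers in total. For each hub and each ring, give one chain arc a detour through that hub, or through that ring in its resting role.

Copy every arc used by $\Sigma$, from the exit of its tail to the entry of its head. In doing so, read an initial $z$ as $0$ and a final $z$ as $o_0$. Finally, add $(0,o_0)$, and add $(0,h)$ and $(h,o_0)$ for both hubs. Give the copied arcs their weights $c_\lambda$, and all other arcs weight zero.

The base tour $\pi_0$ starts with $(0,o_0)$ and takes every detour. The tour $\pi_S$ plays $S$ between $0$ and $o_0$, then takes the detours of the unused hubs and rings. Again $[\pi_S]-[\pi_0]$ is linear in $[S]$. Define $\psi$ by (6).

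As before, $w\in Y$ gives a convex combination of tours, while $w\notin Y$ gives $c_\lambda\psi(w)<0$ for some nonnegative solution $\lambda$.

Suppose that $\psi(w)$ is a convex combination of 6-cycle-free walks. These walks use only arcs of $G$. A pass through a ring of size $j$ visits at most $j$ vertices. In $\psi(w)$, as in all the tours above, the number of visits to that ring is exactly $j$ times the number of entries. So every pass of every walk plays a full role.

Each maximal run of marked roles, with its two neighbors, now corresponds to a path with unmarked ends in the layered network. The patterns $(F_e,U,p)$ and $(p,K,B_e)$ use arcs absent from $G$. The pattern $(F_e,U,K,B_e)$ would close a cycle of length $1+2+2$. Each other pattern in (2) would close one of length at most $1+3+2$.

The runs therefore avoid (2), and Lemma 1 gives $c_\lambda\psi(w)\ge0$ for every nonnegative solution $\lambda$. This proves the first assertion.

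For the second, take

$$Y=\{w:\ 0\le w_1\le2^qw_2,\ w_2\le1\},\qquad q=\Theta(n).$$

Pulled back by $\psi$, the family and nonnegativity describe $Y$. Some inequality $\gamma\bar x\ge\gamma_0$ must therefore become a positive multiple of $2^qw_2-w_1\ge0$.

Up to a common scalar, the two columns of the linear part of $\psi$ are integer vectors of bounded $\ell_1$-norm. Their products with $\gamma$ are nonzero integers whose absolute values have ratio $2^q$. Hence $\|\gamma\|_\infty=\Omega(2^q)$. ∎

## Admissible flow constraints and ng-paths

Give each customer $k$ a set $M(k)\subseteq N\setminus\{k\}$ of customers that it remembers. An *ng-path* has no subpath $(i,k_1,\dots,k_j,i)$ in which all of $k_1,\dots,k_j$ remember $i$. Let $Q^M_n$ be the convex hull of these paths.

For the next statement, restore the source and sink of the layered network. Let $H_i$ be the set of nodes of customer $i$. Let $W_i$ be the set of nodes whose customers remember $i$.

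**Theorem 5.**

(a) If every $|M(k)|\le1$, a unit flow $x$ belongs to $Q^M_n$ exactly when

$$x(H_i\to X)\le x\big(X\to\overline{X\cup H_i}\big)\qquad\text{for all }i\text{ and }X\subseteq W_i. \tag{7}$$

(b) For each large $n$, there is one choice of $M$ with every $|M(k)|\le2$ for which Corollary 1 and Theorem 3 hold with $Q^M_n$ in place of $Q^3_n$.

The admissible flow constraints of [AFPU] imply (7), since a tour that enters $X$ from customer $i$ cannot leave it towards $i$.

*Proof.* (a) An ng-path that enters $X$ from $H_i$ next leaves $X$ towards a node outside $H_i$. This proves necessity.

Conversely, (7) is the max-flow min-cut condition for routing all the flow from $H_i$ into $W_i$ onward to exits outside $H_i$, within capacities $x$. Decompose this routed flow into crossings of $W_i$. Decompose the remaining flow through $W_i$ arbitrarily. No crossing both starts and ends in $H_i$.

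The sets $W_i$ are disjoint, so these choices do not interfere. Decompose arbitrarily at all other nodes, and join the crossings along their boundary arcs. The resulting paths are ng-paths.

(b) Both results use $L=1$. Fix the customers for all potential slots and links in advance, at the largest width allowed by $n$. Set

$$\begin{gathered}M(f_\sigma)=M(b_\sigma)=\{h_r\}\quad(\sigma\in V_r),\\ M(p_e)=\{h_0,h_1\},\qquad M(u_e)=\{h_0,p_e\},\qquad M(k_e)=\{h_1,p_e\}.\end{gathered}$$

All other sets are empty. This choice does not depend on which slots the links join. It forbids every pattern in (2), so Lemma 1 applies to ng-paths. The two proofs use nothing else about $Q^3_n$, apart from its containing $P_n$. ∎

## Earlier work

- **Picard and Queyranne** (*Oper. Res.* 26, 1978) introduced the formulation.
- **[AFPU] Abeledo, Fukasawa, Pessoa and Uchoa** (*A Polyhedral Study of the Time-dependent Traveling Salesman Problem*; journal version in *Math. Program. Comput.* 5, 2013) is the closest work. The polytope, the 2-cycle decomposition theorem, the admissible flow constraints and the question about longer cycles come from there.
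- **White** (thesis, Waterloo, 2010) and **Miranda-Bront, Méndez-Díaz and Zabala** (*Eur. J. Oper. Res.* 236, 2014) gave further TDTSP inequalities and facets.
- **Irnich and Villeneuve** (*INFORMS J. Comput.* 18, 2006) eliminated $s$-cycles in pricing with boundedly many labels per node. Theorem 2(b) uses that idea, in the branching form of **Monien** (*Ann. Discrete Math.* 25, 1985).
- **Baldacci, Mingozzi and Roberti** (*Oper. Res.* 59, 2011) introduced ng-paths. Theorem 5(a) is a direct extension of the feasible-flow argument in [AFPU]. It is also related to the per-customer models of **Godinho, Gouveia and Pesneau** (*Discrete Appl. Math.* 164, 2014).
- **Billera and Sarangarajan** (*Combinatorica* 16, 1996) realized all 0/1 polytopes as faces of ATSP polytopes, so complicated facets of tour polytopes are to be expected. The facets found here are already needed to match a polynomially solvable relaxation.
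- **Itai** (*J. ACM* 25, 1978) reduced linear programming to two-commodity flow. **De Loera and Onn** (*SIAM J. Optim.* 17, 2006) proved universality of three-way transportation polytopes. These results are the models for the statement of Theorem 3.
- **[DLR] Dobkin, Lipton and Reiss** (*Inform. Process. Lett.* 8, 1979) proved that linear programming is P-hard under logarithmic-space reductions.
- **Noon and Bean** (*INFOR* 31, 1993) used directed cycles to represent alternative visits to a cluster. The rings in Theorem 4 follow their device.

## Open questions

- Our lower bounds concern exact elimination, which amounts to matching the bound for all cost vectors. They do not rule out small families that work well for deliveryman costs.
- Theorem 4 leaves $s=3,4,5$ open.
- Theorem 4 shows that projection reaches beyond every ATSP family with small coefficients. It does not show that the projected inequalities themselves define ATSP facets.
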